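\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{\bf Random Planted Forests with CART Splits: Optimal Rates in Additive Models and a Failure for Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of random planted forests has been confined to an idealization whose splits essentially ignore the responses. We analyze the greedy algorithm, which selects splits by the CART criterion on the data that it also uses for fitting. First, consider additive functions of bounded total variation, interaction bound one, and split values on a quantile grid. We prove a polynomial rate of convergence whose exponent does not depend on the dimension $d$, allowing dependent covariates and randomized split selection. For pairwise independent covariates and a full search of the grid, the risk is $O(n^{-1/2}\log^6(nd))$. This is minimax optimal up to the logarithmic factor when $d\ge\sqrt n$. Second, for independent covariates and regular Lipschitz components, the fully greedy tree needs neither a grid nor an interaction bound. It finds the additive structure and attains the optimal rate $n^{-2/3}$ up to a logarithmic factor. Finally, with interaction bound two the fully greedy forest can be inconsistent for every number of splits, although the bound is correct.
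\end{abstract}

\section{Introduction}

Tree ensembles used in practice choose their splits greedily, on the same data that determine the fitted values. Little is known about their rates of convergence, even in additive regression. Classical estimators converge there at polynomial rates whose exponents do not depend on the dimension. For CART and Breiman's forest, the dimension-free bound of \citet{KT} is of order $1/\log n$. All rates in this paper refer to squared $L_2$ risk.

\citet{HMM} introduced random planted forests (rpf) in order to exploit structure of the following kind.

\begin{condition}[BI($r$)]
The function $m$ is a sum of functions that each depend on at most $r$ coordinates.
\end{condition}

A planted tree keeps a leaf when it is split along a new coordinate. In particular, the root stays available, and the estimator can grow as a sum of low-dimensional pieces. For $r\le2$, Hiabu, Mammen and Meyer prove nearly optimal rates for an idealized algorithm. Its splits may not depend strongly on the responses. It also keeps a single partition for each set of coordinates and refits that whole partition at each step, which brings it close to a least squares estimator. They leave data-dependent splitting as an open problem.

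We study the algorithm without these three simplifications. Several partitions of one axis may then overlap, and a step changes the fit only on the leaf being split. The procedure resembles matching pursuit. However, the usual analysis of matching pursuit \citep{DT} needs earlier basis functions to remain available, whereas rpf deletes a leaf that is split along one of its own coordinates.

A simple observation replaces that analysis. Superimpose all partitions of one axis. Every cell of the common refinement is an initial segment of a current leaf, so a single split can isolate it. After $s$ steps there are about $s$ cells. The best split therefore removes a share of about $1/s$ of the error that a least squares refit would remove. This suggests that the error decays like $1/s$. Any constant lost in this argument is lost in the \emph{exponent}, and much of the proof consists in not losing one.

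We briefly discuss earlier work. \citet{SBV} prove consistency of Breiman's forest in additive models. \citet{MW} obtain polynomial rates for CART, with an exponent that deteriorates with the number of components. \citet{TAY} show that such a deterioration is unavoidable for single honest trees. Closest to our subject are the greedy tree sums of \citet{FIGS}. They show that independent additive components are separated when splits are computed in the population, and they bound the risk when an oracle supplies the trees. \citet{Chi} analyzes another greedy tree sum for binary covariates. Recent optimal rates for tree ensembles concern random tree features \citep{MH}, tree structures independent of the responses \citep{Fang}, or a global least squares problem \citep{KG}.

The rate $n^{-1/2}$ itself is known, up to logarithms, for greedy methods that refit or shrink all coefficients at each step \citep{BCDD}. We borrow from that work the device of tracking the excess residual sum of squares. Exponents governed by a restricted eigenvalue appear for componentwise linear boosting in \citet{LSK}.

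In summary, we give what are to our knowledge the first risk bounds for rpf with CART splits. They are optimal up to logarithms in a dense and in a sparse additive setting. We also show that consistency does not extend to all of BI(2). Some questions remain open. Our result for dependent covariates uses a grid of split values, and we do not claim that its exponent is sharp. Our counterexample concerns fully greedy trees. We do not address whether averaging improves the rate for twice differentiable components, as it does for the idealized forest.

\section{Random Planted Forests}

\subsection{Setup}

We observe i.i.d.\ pairs $(X_i,Y_i)$, $i=1,\dots,n$, with $X_i\in[0,1]^d$ and $Y_i=m(X_i)+\varepsilon_i$. Let $P$ be their law and $P_n$ the empirical law. A tree is grown on the data or on a bootstrap sample. We write $Q$ for the empirical law of the sample used, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(Q)$. The norm of $L_2(P)$ is $\|\cdot\|_P$. An interval on one axis is identified with the corresponding slab in $[0,1]^d$. Throughout, $n\ge3$ and $L=\log(nd)$.

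\subsection{Calculating a Split}

A tree consists of a fit $f$ and a collection of boxes, called leaves. Each leaf has a type $t\subseteq\{1,\dots,d\}$. Initially there is only the root $[0,1]^d$, of type $\emptyset$. Let $r=\texttt{max\_interaction}$. A leaf $I$ of type $t$ may be split along coordinate $k$ if $|t\cup\{k\}|\le r$. The split at $c$ creates the leaves
\[
I^-=\{x\in I:x_k\le c\},\qquad I^+=\{x\in I:x_k>c\}
\]
of type $t\cup\{k\}$. The leaf $I$ is deleted if $k\in t$ and kept otherwise.

Let $R=Y-f$ be the residual. The split adds to $f$ the mean of $R$ on each child, that is, the orthogonal projection of $R$ onto the span of $\one_{I^-}$ and $\one_{I^+}$. This lowers $\|R\|^2$ by the \emph{gain}
\begin{equation}\label{gain}
\frac{\langle R,\one_{I^-}\rangle^2}{Q(I^-)}+\frac{\langle R,\one_{I^+}\rangle^2}{Q(I^+)},
\end{equation}
where $0/0=0$. We allow a value $c$ that does not divide $I$. The empty child is then discarded, and the step only refits $I$. Such a step never gains more than a proper split of $I$. We need this convention for leaves that no admissible value divides.

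\subsection{Trees and Forests}

At each step some splits are \emph{offered}, and an offered split of largest gain is carried out. We write $f_s$ for the fit after $s$ steps and $S=\texttt{nsplits}$. We start from $f_0=QY$. Starting from zero, as \citet{HMM} do, gives the same fits from the first step on.

A tree is \emph{fully greedy} if all splits are offered at every step. This is Algorithm 2 of \citet{HMM}. Their forest randomizes the offers in two ways. For $r=1$, only the coordinates in a fresh, uniformly drawn set $M$ of size $\lceil\tau d\rceil$ are offered, where $\tau=\texttt{t\_try}\in(0,1]$. In addition, only \texttt{split\_try} random values are offered for each leaf and coordinate. The forest estimator $\widehat m$ is the average of \texttt{ntrees} trees.

\section{Theoretical properties}

\subsection{Main results}

We normalize the noise and the signal to have size at most one. Other sizes are covered by rescaling the responses.

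\begin{condition}\label{noise}
We have $E[\exp(u\varepsilon_i)\mid X_i]\le\exp(u^2/2)$ for all real $u$.
\end{condition}

The next condition asks for an additive function of bounded variation and excludes approximate concurvity. It requires no sparsity, and the components may jump.

\begin{condition}\label{additive}
We have $m(x)=\sum_km_k(x_k)$, and the total variations $V_k=\TV(m_k)$ satisfy $\sum_kV_k\le1$. The covariates have continuous marginal distribution functions. For some $\rho\in(0,1]$ and all bounded functions $g_k(x_k)$,
\[
\Var_P\Big(\sum_kg_k\Big)\ge\rho\sum_k\Var_P(g_k).
\]
\end{condition}

Pairwise independent covariates have $\rho=1$. For a Gaussian copula one may take the smallest eigenvalue of the correlation matrix \citep{GZ}. Thus the design simulated by \citet{HMM} has $\rho=0.7$ in every dimension.

In the first theorem, split values lie on a quantile grid, as in histogram-based implementations of boosting.

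\begin{condition}\label{grid}
We have $r=1$. For an integer $b\ge2$, the split values of each coordinate are its order statistics of ranks $\lceil jn/b\rceil$, $j=1,\dots,b-1$. At each step, a nonempty set of these values is drawn for each leaf and coordinate, and is offered if the coordinate lies in $M$. Given the past, these sets are independent of each other and of $M$. Each contains any given value that divides the leaf with probability at least $\pi$.
\end{condition}

A full search of the grid has $\pi=1$. Uniform draws from the grid values inside the leaf have $\pi\ge1/b$, even for $\texttt{split\_try}=1$.

\begin{theorem}\label{thm1}
Assume Conditions \ref{noise}--\ref{grid}. There are constants $c_0,C>0$, depending only on $\rho$ and $\tau$, such that for $SbL^4\le c_0n$ and any number of trees
\[
E\|\widehat m-m\|_P^2\le C\Big(\frac{L^4}{\pi S^{\theta}}+\frac1b\Big).
\]
Here one may take
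\begin{itemize}
\item[(a)] $\theta=\rho\tau/2$ in all cases;
\item[(b)] $\theta=2\rho/3$ if $\pi=1$;
\item[(c)] $\theta=1$ if $\pi=1$, $S=b$, and the covariates are pairwise independent.
\end{itemize}
\end{theorem}

The proof is in Section \ref{proof1}. In case (c), the choice $S=b\asymp\sqrt n/L^2$ gives
\[
E\|\widehat m-m\|_P^2\le CL^6n^{-1/2}.
\]
No estimator can improve the exponent if $d\ge\sqrt n$. To see this, take uniform covariates, standard normal errors, $q=\lceil\sqrt n\rceil$, and the functions $\sum_{k\le q}\pm(2q)^{-1}\mathrm{sign}(x_k-1/2)$. Changing one sign gives squared distance $q^{-2}$ and Kullback--Leibler divergence at most $1/2$. Assouad's lemma \citep[Chapter 2]{Tsy} then bounds the minimax risk below by a multiple of $1/q$.

In case (b), balancing $S$ and $b$ gives the rate $L^4n^{-2\rho/(3+2\rho)}$. In case (a) with $\pi=1/b$ it gives $L^4n^{-\theta/(2+\theta)}$. So the rate is polynomial for all values of \texttt{t\_try} and \texttt{split\_try}, and $d$ enters only through its logarithm. By Condition \ref{additive}, the same rates hold for the summed errors of the centered components.

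We next remove the grid and the interaction bound. Write $\TV_I$ for the variation on an interval $I$.

\begin{condition}\label{regular}
The covariates are uniform on $[0,1]^d$ and $m(x)=\sum_km_k(x_k)$, where $m_k$ is $V_k$-Lipschitz and $\sum_kV_k^{2/3}\le1$. For some $\Gamma\ge4$, all $k$ and all intervals $I$ on axis $k$,
\[
\TV_I(m_k)^2\le\Gamma\,\Var_P(m_k\mid I).
\]
\end{condition}

This is the locally reverse Poincar\'e inequality of \citet{MW}. It holds for polynomials and for functions whose slope lies between two positive constants.

\begin{theorem}\label{thm2}
Assume Conditions \ref{noise} and \ref{regular}. There are constants $C_1,C$, depending only on $\Gamma$, with the following property. Grow fully greedy trees with any $r\in\{1,\dots,d\}$, and stop when the largest gain is below $\lambda$, where $C_1L^4/n\le\lambda\le1$. With probability at least $1-n^{-10}$, a tree makes at most $C\lambda^{-1/3}$ splits, creates no leaf of type $|t|\ge2$, and never splits along a coordinate with constant $m_k$. For any number of trees,
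\[
E\|\widehat m-m\|_P^2\le C\lambda^{2/3}.
\]
\end{theorem}

The proof is in Section \ref{proof2}. For $q$ nonconstant components with Lipschitz constant one, rescaling gives the bound $Cq^3(L^4/n)^{2/3}$. The exponent $2/3$ is minimax already for one component with slope in $[1/2,1]$. For comparison, the lower bound of \citet{TAY} for ordinary honest trees has exponent $2/(q+2)$. The stopping rule is the usual minimum impurity decrease rule, studied for CART by \citet{XCT}.

One might expect consistency to carry over to BI(2), at least when all main effects are present. It does not.

\begin{theorem}\label{thm3}
Assume Condition \ref{noise}. Let $d=3$, let the covariates take values in $\{0,1\}$, and put $U_k=2X_k-1$. Suppose that the $U_k$ have mean zero, that $EU_1U_2=-1/2$, and that $U_3$ is independent of $(U_1,U_2)$. Let
\[
m=U_1+U_2+U_3+U_1U_2+2U_1U_3+2U_2U_3.
\]
Consider a forest of at most $n$ fully greedy trees with $r=2$. With probability tending to one, $\|\widehat m-m\|_P^2\ge3/4$ simultaneously for all values of \texttt{nsplits}.
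\end{theorem}

The proof is in Section \ref{proof3}. The main effects of $U_1$ and $U_2$ are absorbed by leaves of types $\{1,3\}$ and $\{2,3\}$. As a result, the leaves from which the interaction $U_1U_2$ could grow never appear. \citet{HMM} motivate \texttt{t\_try} by remarking that the algorithm may lock itself into a tree. Theorem \ref{thm3} shows that this can be permanent.

\subsection{Concentration}

In the proofs of Theorems \ref{thm1} and \ref{thm2}, convexity allows us to consider a single tree. By shifting the responses we may assume $m_k(0)=0$, so that $|m|\le1$. The constants $C$ and $c$ may change from line to line. They do not depend on $c_0$ once it is small enough, or on $C_1$ once it is large enough.

For additive $g=\sum_kg_k$, put $V(g)=|g(0)|+\sum_k\TV(g_k)$. By the Jordan decomposition, $g$ is a signed mixture, of total mass at most $V(g)$, of the constant one and indicators of half-lines.

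\begin{lemma}\label{conc}
Assume Condition \ref{noise}, and let $\eta=C_0L/\sqrt n$ for a large absolute constant $C_0$. On an event $\Omega$ of probability at least $1-n^{-10}$, all boxes $B$ restricting at most three coordinates and all additive $g$ satisfy
\begin{align}
|\sqrt{Q(B)}-\sqrt{P(B)}|&\le\eta,\qquad |\sqrt{P_n(B)}-\sqrt{P(B)}|\le\eta,\label{E1}\\
|\langle\varepsilon,\one_B\rangle|&\le\eta\sqrt{Q(B)},\label{E2}\\
\|g\|_P&\le\|g\|+L\eta V(g).\label{E3}
\end{align}
\end{lemma}

\begin{proof}
The boxes have at most $N=d^3(2n+1)^6$ traces on $2n$ points. By the relative VC inequalities \citep[Theorem 5.1]{BBL}, with probability $1-2\delta$ both $(P-P_n)/\sqrt P$ and $(P_n-P)/\sqrt{P_n}$ are at most $2\sqrt{\log(4N/\delta)/n}$ on all boxes. This gives \eqref{E1} for $P_n$.

On any $n$ points, the class $\{g:V(g)\le1\}$ lies in the absolutely convex hull of $nd+1$ binary vectors. Its worst-case Rademacher complexity is thus $\mathcal R\le C\sqrt{L/n}$. Theorem 1 of \citet{SST}, for the loss $g^2$, states that with probability $1-\delta$, uniformly on this class,
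\[
Pg^2\le P_ng^2+C\big(u\sqrt{P_ng^2}+u^2\big),\qquad u=\mathcal R\log^{3/2}n+\sqrt{\log(1/\delta)/n}.
\]
By homogeneity this gives \eqref{E3} for $Q=P_n$. Both cited results hold for every law. For a bootstrap sample, we apply them a second time, conditionally on the data, to the pair $(P_n,Q)$.

With probability at least $1-n^{-12}$, all bootstrap multiplicities are at most $CL$. Given the covariates and such multiplicities, $\langle\varepsilon,\one_B\rangle$ is sub-Gaussian with variance proxy $CLQ(B)/n$. A union bound over the traces gives \eqref{E2}.
\end{proof}

If $I$ and $J$ are intervals on two independent coordinates, \eqref{E1} gives $|\sqrt{Q(I\cap J)}-\sqrt{Q(I)Q(J)}|\le3\eta$. Hence
\begin{equation}\label{coh}
|\Cov_Q(\one_I,\one_J)|\le
\begin{cases}
15\eta\sqrt{Q(I)Q(J)}&\text{if }Q(I),Q(J)\ge\eta,\\
15\eta\sqrt{Q(I)}&\text{if }Q(I)\ge\eta^2.
\end{cases}
\end{equation}

The complement of $\Omega$ is negligible. A step of gain $\Delta$ changes the fit by at most $\sqrt{n\Delta}$ in supremum norm, and the gains sum to at most $\|Y\|^2$. In both theorems there are at most $n(1+\|Y\|^2)$ steps. Thus $\sup|f|\le Cn(1+\|Y\|^2)$, and by the Cauchy--Schwarz inequality $\Omega^c$ contributes at most $Cn^{-3}$ to the risk. From now on we fix a sample in $\Omega$.

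\subsection{Proof of Theorem \ref{thm1}}\label{proof1}

Write $E_*$ for expectation over the random offers. Note that $L\eta\sqrt{Sb}\le C_0\sqrt{c_0}$ is as small as we wish. By \eqref{E1}, each bin of the grid has $P$-mass and $Q$-mass in $[1/(4b),4/b]$. Its $Q$-mass is at most $(1+2\eta\sqrt b)^2$ times its $P$-mass.

Let $h_k$ be the $Q$-mean of $m_k$ on each bin, and let $h=\sum_kh_k$. Averaging over consecutive intervals does not increase variation, so $\TV(h_k)\le V_k$. Bounding $|m_k-h_k|$ by the variation on each bin gives
\begin{equation}\label{bin}
\max(\|m-h\|,\|m-h\|_P)\le2/\sqrt b.
\end{equation}

Consider the tree after $s$ steps. We mostly omit the index $s$. Let $N_k$ be the number of steps made along coordinate $k$. The split values used divide axis $k$ into at most $N_k+1$ intervals, which we call \emph{cells}. The coordinates with $N_k\ge1$ have at most $2s$ cells in total. Let $\Pi_k$ be the $L_2(Q)$ projection onto the functions that are constant on the cells of axis $k$. Decompose
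\[
g=h-f_s=g_0+\sum_kg_k,\qquad Qg_k=0,\qquad G^2=\sum_k\|g_k\|^2,
\]
where $g_0=Qg$. Write $g_k=w_k+z_k$ with $w_k=\Pi_kg_k$ and $z_k=h_k-\Pi_kh_k$. Then $\TV(z_k)\le2V_k$ and $Qz_k=0$, and $w_k=0$ if $N_k=0$. If $w_{k,J}$ denotes the value of $w_k$ on the cell $J$, then
\begin{equation}\label{l1}
\sum_k\sum_J|w_{k,J}|\sqrt{Q(J)}\le\sqrt{2s}\,G.
\end{equation}
We track $\mathcal E_s=\|Y-f_s\|^2-\|Y-h\|^2$. At each step it decreases by the gain, and
\begin{equation}\label{excess}
\mathcal E_s=2\langle R,g\rangle-\|g\|^2=\|g\|^2+2\langle Y-h,g\rangle.
\end{equation}

\begin{lemma}\label{norms}
For $s\le S$ and $\epsilon_s=CL\eta\sqrt{(s+1)b}$,
\begin{gather}
\sqrt\rho\,G\le(1+\epsilon_s)\|g\|+CL\eta,\qquad\|g\|_P\le C\|g\|+CL\eta,\label{riesz}\\
\|g\|^2\le2\mathcal E_s+C(1/b+1/S).\label{basic}
\end{gather}
Moreover, $\mathcal E_0$, $\|g\|$ and $G$ are at most $C$.
\end{lemma}

\begin{proof}
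Every cell has $Q$-mass at least $1/(4b)$. So \eqref{l1} gives
\[
V(g)\le|g_0|+2\sum_k\TV(g_k)\le\|g\|+C\sqrt{sb}\,G+4.
\]
The $g_k$ are constant on bins. Condition \ref{additive} and \eqref{E3} therefore yield
\[
\frac{\sqrt\rho\,G}{1+2\eta\sqrt b}\le\|g\|_P\le(1+L\eta)\|g\|+CL\eta\sqrt{sb}\,G+4L\eta.
\]
Moving the multiple of $G$ to the left proves \eqref{riesz}. By \eqref{E2} and \eqref{bin}--\eqref{riesz},
\[
|\langle Y-h,g\rangle|\le2b^{-1/2}\|g\|+\eta\big(\|g\|+\sqrt{2s}\,G+4\big)\le Cb^{-1/2}\|g\|+C\eta.
\]
Since $\eta\le(Sb)^{-1/2}\le1/b+1/S$, the second identity in \eqref{excess} gives \eqref{basic}. Finally, $\mathcal E_s\le\mathcal E_0\le\|Y\|^2-\|Y-h\|^2\le2\langle Y,h\rangle\le C$.
\end{proof}

Let $\Delta_k$ be the largest gain among all grid splits along $k$, offered or not. Let $\bar\Delta$ be the conditional expectation of the next gain. Then
\begin{equation}\label{best}
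\max_k\Delta_k\le\bar\Delta/(\tau\pi).
\end{equation}
The next lemma is the observation described in the introduction.

\begin{lemma}\label{cells}
For a cell $J$ of axis $k$, put $e_J=\langle R,\one_J\rangle^2/Q(J)$. There is a leaf with a grid split along $k$ of gain at least $e_J$, and these leaves can be chosen distinct for distinct cells of the axis. In particular,
\[
\|\Pi_kR\|^2=\sum_Je_J\le(N_k+1)\Delta_k.
\]
If $N_k=1$, then $\|\Pi_kR\|^2\le\Delta_k$.
\end{lemma}

\begin{proof}
Each split of the root along $k$ starts a partition of axis $k$ into leaves, and later steps only refine these partitions. So the left endpoint of $J$ is the left endpoint of a current leaf $I$. For the first cell we take the root. The right endpoint of $I$ is also an endpoint of a cell, so $I\supseteq J$.

If $I\ne J$, the split at the right endpoint of $J$ has $J$ as a child, and $e_J$ is one term of \eqref{gain}. If $I=J$, every split of $I$ gains at least $e_J$. The chosen leaves have different left endpoints. If $N_k=1$, the cells are the children of a split of the root, and that split is still available.
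\end{proof}

The function $z_k$ is a combination of centered indicators $\one(x_k>c)-Q(x_k>c)$ with absolute coefficients summing to at most $2V_k$. Each of these has norm at most $1/2$ and lies in the span of the children of a root split. Hence $|\langle R,z_k\rangle|\le V_k\sqrt{\Delta_k}$. Also, every root split gains at least $(QR)^2$. With \eqref{best} and $|g_0|\le C$ we obtain
\begin{equation}\label{key}
\langle R,g\rangle\le\sum_{k:N_k\ge1}\|\Pi_kR\|\,\|g_k\|+C\sqrt{\bar\Delta/\pi}.
\end{equation}

Applying \eqref{best} to the sum in \eqref{key} would cost a factor $\tau$ in the exponent. For a full search this can be avoided, because a coordinate acquires cells only when it is offered.

\begin{lemma}\label{ttry}
Let $\pi=1$ and $s\le S$. On an event $F_s$ of probability at least $1-1/n$,
\[
\sum_kN_k\Delta_k\le(\sqrt s+CL)^2\bar\Delta.
\]
\end{lemma}

\begin{proof}
Let $M_1,\dots,M_s$ be the coordinate sets drawn so far. For a nonempty set $A$ of coordinates, let $N(A)$ count the $M_j$ that meet $A$. Let $p(A)\ge1-(1-\tau)^{|A|}\ge\tau$ be the probability that $M$ meets $A$.

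Put $q=\lceil\tau^{-1}\log(2n)\rceil$. If $|A|\ge q$, then $N(A)\le s\le(s+1)p(A)$. There are at most $(d+1)^q$ smaller sets. By Hoeffding's inequality, with probability at least $1-1/n$ they all satisfy $N(A)\le sp(A)+CL\sqrt s$. On this event $N(A)\le(\sqrt s+CL)^2p(A)$ for every $A$. With $A_u=\{k:\Delta_k>u\}$, the claim follows from
\[
\sum_kN_k\Delta_k\le\sum_{j\le s}\max_{k\in M_j}\Delta_k=\int_0^\infty N(A_u)\,du,\qquad\bar\Delta=\int_0^\infty p(A_u)\,du.\qedhere
\]
\end{proof}

In case (c), even the difference between $N_k+1$ and $N_k$ matters. We control it through $\Lambda_s=\sum_k\|g_k\|$, which satisfies $\Lambda_0\le1$.

\begin{lemma}\label{lambda}
In case (c), $\Lambda_{s+1}\le\Lambda_s+C\eta(1+\sqrt s\,G)$.
\end{lemma}

\begin{proof}
Suppose the step is along $k$ and adds $u$ to the fit. Among $g_1,\dots,g_d$ only $g_k$ changes. It becomes $g_k'=g_k-u^0$, where $u^0=u-Qu$. A root split was offered, so $\|u\|^2\ge(QR)^2$. Put $\xi=R-g_k$. Since $\langle R,u\rangle=\|u\|^2$,
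\[
\|g_k'\|^2-\|g_k\|^2=2\langle\xi,u^0\rangle-\|u\|^2+2(QR)(Qu)-(Qu)^2\le2\langle\xi,u^0\rangle.
\]
We have
\[
\xi=g_0+\varepsilon+(m_k-h_k)+\sum_{l\ne k}(m_l-\Pi_lh_l)+\sum_{l\ne k}w_l.
\]
Let $I$ be an interval made of bins of axis $k$. As $S=b$, all bins have $Q$-mass at least $\eta$. The term $m_k-h_k$ has zero $Q$-covariance with $\one_I$. We apply \eqref{E2} to $\varepsilon$ and the second line of \eqref{coh} to $m_l-\Pi_lh_l$, whose variation is at most $2V_l$. To the $w_l$ we apply the first line of \eqref{coh} and \eqref{l1}. This gives
\[
|\Cov_Q(\xi,\one_I)|\le\nu\sqrt{Q(I)},\qquad\nu=C\eta(1+\sqrt s\,G).
\]
The centered function $u^0$ is constant on each of at most four such intervals, which partition the axis. Thus $\langle\xi,u^0\rangle\le2\nu\|u^0\|\le2\nu(\|g_k\|+\|g_k'\|)$, and so $\|g_k'\|\le\|g_k\|+4\nu$.
\end{proof}

We now show that in each of the three cases
\begin{equation}\label{unified}
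\langle R,g\rangle\le\sqrt{\bar\Delta}\,\big(\sqrt{\rho s/\theta}\,G+Z_s\big)
\end{equation}
for a suitable $Z_s$. In case (c) we take $\rho=1$.

\emph{Case (a).} Consider the $q\le2s$ cells of the coordinates with $N_k\ge1$. By Lemma \ref{cells} and Condition \ref{grid}, a split of gain at least $e_J$ is drawn with probability at least $\pi$, independently over $J$. The best drawn split is offered with probability at least $\tau$. With independent Bernoulli($\pi$) variables $\chi_J$ we get
\[
\bar\Delta\ge\tau E\max_J\chi_Je_J\ge\tau\sum_Je_J\,E\frac{\chi_J}{\sum_{J'}\chi_{J'}}\ge\frac{\tau\pi}{1+q\pi}\sum_Je_J,
\]
where the last step is Jensen's inequality. Now \eqref{key}, the Cauchy--Schwarz inequality and $G\le C$ give \eqref{unified} with $Z_s=C/\sqrt\pi$.

\emph{Case (b).} By Lemma \ref{cells}, $\|\Pi_kR\|^2\le\frac32N_k\Delta_k$ whenever $N_k\ge1$. We use Lemma \ref{ttry} on $F_s$ and \eqref{best} on its complement. This gives \eqref{unified} with $Z_s=CL+C\sqrt s\,\one_{F_s^c}$.

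\emph{Case (c).} Here we use $\|\Pi_kR\|\le\sqrt{N_k\Delta_k}+\sqrt{\Delta_k}$. The same argument gives \eqref{unified} with $Z_s=CL+C\sqrt s\,\one_{F_s^c}+C\Lambda_s$.

Put $a_s=E_*\mathcal E_s$ and $\gamma_s^2=E_*\|g\|^2$, so that $E_*\bar\Delta=a_s-a_{s+1}$. Let $\kappa_s=(s+2)(1+\epsilon_s)^2/\theta$. We combine \eqref{excess}, \eqref{riesz} and \eqref{unified}, take expectations, and apply the Cauchy--Schwarz inequality. For $s<S$ this yields
\begin{equation}\label{rec}
\tfrac12(a_s+\gamma_s^2)\le\sqrt{a_s-a_{s+1}}\,\big(\sqrt{\kappa_s}\,\gamma_s+K\big)
\end{equation}
whenever $K\ge(E_*Z_s^2)^{1/2}+C$.

\begin{lemma}\label{solve}
Suppose that $a_0\le K^2$ and that \eqref{rec} holds for all $s<s'$, where $s'\le S$. Then $a_s\le CK^2L^2(s+2)^{-\theta}$ for all $s\le s'$.
\end{lemma}

\begin{proof}
Let $x_s=\sqrt{\max(a_s,0)}$, which is nonincreasing. If $x_s>0$, the left side of \eqref{rec} is at least $x_s\gamma_s$ and at least $x_s^2/2$. Dividing by it gives
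\[
a_s-a_{s+1}\ge\frac{x_s^2}{\kappa_s}\Big(1+\frac{2K}{\sqrt{\kappa_s}\,x_s}\Big)^{-2}\ge\frac{x_s^2}{\kappa_s}-\frac{4Kx_s}{\kappa_s^{3/2}}.
\]
Since $\kappa_s\ge s+2\ge2$, it follows that
\[
x_{s+1}\le x_s\sqrt{1-1/\kappa_s}+3K(s+2)^{-3/2}.
\]
This also holds if $x_s=0$. We have $1/\kappa_i\ge\theta(1-2\epsilon_i)/(i+2)$ and $\sum_{i<S}\epsilon_i/(i+2)\le C$. Hence $\prod_{i=j}^{s-1}(1-1/\kappa_i)\le C\{(j+2)/(s+2)\}^\theta$. Iterating, and using $\theta\le1$,
\[
x_s\le CK(s+2)^{-\theta/2}\Big(1+\sum_{j<s}(j+2)^{(\theta-3)/2}\Big)\le CKL(s+2)^{-\theta/2}.\qedhere
\]
\end{proof}

We can take $K=C/\sqrt\pi$ in case (a) and $K=CL$ in case (b). In case (c) we can also take $K=CL$, once we know that $(E_*\Lambda_s^2)^{1/2}\le2L$ for all $s\le S$.

We prove this by induction. Suppose it holds up to time $s<S$. Lemma \ref{solve} gives $ja_j\le CL^4$ for $j\le s$. Since $S=b$, Lemma \ref{norms} gives $jE_*G^2\le CL^4$ at these times. By Lemma \ref{lambda},
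\[
(E_*\Lambda_{s+1}^2)^{1/2}\le1+CS\eta L^2\le1+C\sqrt{c_0}\,L\le2L
\]
for small $c_0$.

Thus $a_S\le CL^4\pi^{-1}S^{-\theta}$ in all cases. By \eqref{bin} and Lemma \ref{norms},
\[
E_*\|f_S-m\|_P^2\le C\big(\max(a_S,0)+1/b+1/S\big).
\]
This proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm2}}\label{proof2}

Write $\sqrt\lambda=AL\eta$. The number $A$ can be made as large as we wish through $C_1$.

We call a split \emph{regular} if it is the first split of the root along some coordinate, or a split of a leaf of type $\{k\}$ along $k$. After regular splits only, the leaves of type $\{k\}$ form a single partition $\mathcal P_k$ of axis $k$. If there are no such leaves, we let $\mathcal P_k$ consist of the root. Let $\mathcal L$ be the span of the indicators of all leaves. Put $z_k=m_k-E_P[m_k\mid\mathcal P_k]$ and $z=\sum_kz_k$. Then $m-f=z+w$ with $w\in\mathcal L$.

Let $|I|$ denote length. For $c\in I\in\mathcal P_k$ define
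\[
\zeta_k(c)^2=\big\{P(z_k\one_{I^-})\big\}^2\Big(\frac1{|I^-|}+\frac1{|I^+|}\Big),\qquad\Theta_k(I)=\sqrt{|I|}\,\TV_I(m_k).
\]
The first quantity is the population gain of the regular split for the residual $z$. With $p=|I^-|/|I|$,
\begin{equation}\label{sid}
\zeta_k(c)\le\sqrt{p(1-p)}\,\Theta_k(I),\qquad\sup_{c\in I}\zeta_k(c)\ge2\Theta_k(I)/\Gamma.
\end{equation}
The first bound holds because the means of $m_k$ on the two children differ by at most $\TV_I(m_k)$. For the second, integration by parts gives
\[
|I|\Var_P(m_k\mid I)\le\TV_I(m_k)\sup_c|P(z_k\one_{I^-})|\le\tfrac12\Theta_k(I)\sup_c\zeta_k(c),
\]
and the left side is at least $\Theta_k(I)^2/\Gamma$.

Put $T=\sup_{k,c}\zeta_k(c)$ and $\Theta=\max_{k,I}\Theta_k(I)$. Then $2\Theta/\Gamma\le T\le\Theta/2$, and $\Theta$ cannot increase under refinement. Write $T^{(j)}$ and $\Theta^{(j)}$ for the values just before step $j$. We prove the following claim by induction.

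\medskip\noindent\emph{Claim. Every step $j$ that is carried out is regular, has $\zeta_k(c)\ge T^{(j)}/2$, and has gain at most $(2T^{(j)})^2$.}\medskip

Suppose the claim holds for the first $s$ steps, and put $\alpha=\Gamma^{-2}$. By \eqref{sid}, each child has at least the fraction $\alpha$ of its parent's length. Since $\Theta_k(I)\le V_k|I|^{3/2}$, the children created at step $j$ have length at least $c(\Theta^{(j)}/V_k)^{2/3}$. By monotonicity of $\Theta$, after step $j$ this lower bound holds for all intervals of every coordinate $k$ that has been split. Counting these intervals gives $j\le C(\Theta^{(j)})^{-2/3}$. Hence
\begin{equation}\label{count}
\sqrt\lambda\le\Theta^{(j)}\le Cj^{-3/2}\quad(j\le s),\qquad s\le C\lambda^{-1/3},\qquad\eta s\le C/A.
\end{equation}

All children have length at least $c\lambda^{1/3}\ge4\eta$. By \eqref{E1}, their $Q$-mass is at least a quarter of their length. So step $j$ changes the fit by at most $C(\Theta^{(j)})^{2/3}\le C/j$ on each of two intervals. It follows that
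\begin{equation}\label{tv}
V(m-f_s)\le CL.
\end{equation}
The next lemma shows that the tree stays close to the least squares fit on its leaves, although it never computes that fit.

\begin{lemma}\label{omega}
Let $\Pi_{\mathcal L}$ be the $L_2(Q)$ projection onto $\mathcal L$, and let $\omega_s=\|\Pi_{\mathcal L}R\|$ after $s$ steps. Then $\omega_s\le CL\eta$.
\end{lemma}

\begin{proof}
We have $\omega_0=0$. Let step $j\le s$ split $I$ along $k$. It enlarges $\mathcal L$ by a unit vector $\psi$ that lies in the span of $\one_{I^-},\one_{I^+}$ and is orthogonal to $\one_I$. Let $\beta_j=\|\Pi_{\mathcal L}\psi\|$, computed before the step.

Write $v\in\mathcal L$ as a constant plus $Q$-centered step functions $v_l$ on the $\mathcal P_l$. The nonzero $v_l$ involve at most $2j$ intervals in total. The first line of \eqref{coh}, together with \eqref{count}, gives
\[
\|v\|^2\ge(1-C\eta j)\sum_l\|v_l\|^2\ge\tfrac12\sum_l\|v_l\|^2.
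\]
Since $\psi$ is orthogonal to constants and to $v_k$, the same line gives $|\langle\psi,v\rangle|\le C\eta\sqrt j\,(\sum_l\|v_l\|^2)^{1/2}$. Thus $\beta_j\le C\eta\sqrt j$ and $\sum_{j\le s}\beta_j^2\le1/2$.

Let $x_j=|\langle R,\psi\rangle|$. The gain of the step is at least $x_j^2$, so $x_j\le Cj^{-3/2}$. Adding $\psi$ to $\mathcal L$ raises $\|\Pi_{\mathcal L}R\|^2$ by $\langle R,\psi-\Pi_{\mathcal L}\psi\rangle^2/(1-\beta_j^2)$. The update then lowers it by the gain. Therefore
\[
\omega_j^2\le\omega_{j-1}^2+\frac{(x_j+\beta_j\omega_{j-1})^2}{1-\beta_j^2}-x_j^2=\frac{(\omega_{j-1}+\beta_jx_j)^2}{1-\beta_j^2}.
\]
It follows that $\omega_s\le C\sum_{j\le s}\beta_jx_j\le C\eta\sum_{j\le s}1/j\le CL\eta$.
\end{proof}

\begin{lemma}\label{ideal}
After $s$ steps, every box $B$ restricting at most two coordinates satisfies
\[
\frac{|P(w\one_B)|}{\sqrt{P(B)}}\le CL\eta,\qquad\Big|\frac{\langle R,\one_B\rangle}{\sqrt{Q(B)}}-\frac{P(z\one_B)}{\sqrt{P(B)}}\Big|\le CL\eta.
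\]
\end{lemma}

\begin{proof}
On the convex set $0\le x\le y$, the partial derivatives of $x^2/y$ are bounded by $2$ and $1$ in absolute value. For a half-line $H$, \eqref{E1} therefore shows that $Q(B\cap H)/\sqrt{Q(B)}$ and $P(B\cap H)/\sqrt{P(B)}$ differ by at most $3\eta$. We write $m-f$ as a mixture of such indicators and use \eqref{E2} and \eqref{tv}. This proves the second inequality with $z+w$ in place of $z$. It remains to prove the first.

Let $B$ be a union of consecutive intervals of $\mathcal P_k$. Then $P(z\one_B)=0$ by independence, and $|\langle R,\one_B\rangle|\le\omega_s\sqrt{Q(B)}$. So the first inequality follows from Lemma \ref{omega}.

By independence, $E_P[w\mid X_k]$ is constant on each interval of $\mathcal P_k$. The inequality thus passes to subintervals of these intervals. An arbitrary interval consists of at most three pieces of these two kinds. Finally, for intervals $B_1,B_2$ on different axes we use
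\[
E_P[w\mid B_1\cap B_2]=E_P[w\mid B_1]+E_P[w\mid B_2]-Pw.\qedhere
\]
\end{proof}

By Lemma \ref{ideal}, the square root of every gain is within $CL\eta$ of its population counterpart for $z$, which we call the \emph{score}. Let $c\in I\in\mathcal P_k$. A regular split at $c$ has score $\zeta_k(c)$, and a split that does not divide its leaf has score zero. A repeated split of the root along $k$ has score $\phi\,\zeta_k(c)$, where
\[
\phi^2=\frac{1/c+1/(1-c)}{1/|I^-|+1/|I^+|}\le1.
\]
A split along $k$ of a leaf $J$ of type $\{l\}$, $l\ne k$, has score $\sqrt{|J|}\,\phi\,\zeta_k(c)$. There are no other splits. In particular, all scores are at most $T$.

Suppose step $s+1$ is carried out. Then $T\ge\sqrt\lambda-CL\eta\ge\sqrt\lambda/2$. For large $A$, the selected split therefore has gain at most $(2T)^2$ and score at least $(1-C/A)T\ge T/2$. Hence $\zeta_k(c)\ge T/2$, and $|I^\pm|\ge\alpha|I|$ by \eqref{sid}.

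The selected split cannot create an interaction, because $|J|\le1-\alpha$ and $A$ is large. Suppose it is a repeated split of the root. Then $|I|\le1-\alpha$, and by symmetry we may assume $c\ge|I^-|+\alpha/2$. Thus $1/c\le(1-\alpha/3)/|I^-|$. The term $1/|I^-|$ makes up at least the fraction $\alpha$ of the denominator of $\phi^2$. So $\phi^2\le1-\alpha^2/3$, which is again impossible for large $A$. The split is therefore regular, and the claim follows.

The statements about the structure of the tree follow from the claim and \eqref{count}. When the algorithm stops, $T\le\sqrt\lambda+CL\eta$, so $\Theta\le C\sqrt\lambda$. By independence,
\[
\|z\|_P^2\le\sum_k\sum_{I\in\mathcal P_k}\Theta_k(I)^2\le\Theta^{4/3}\sum_k\sum_{I\in\mathcal P_k}V_k^{2/3}|I|\le C\lambda^{2/3}.
\]
Lemma \ref{ideal} and \eqref{count} give
\[
\|w\|_P^2=(Pw)^2+\sum_k\Var_P\big(E_P[w\mid X_k]\big)\le C(2s+1)L^2\eta^2\le C\lambda^{2/3}.
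\]
This proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm3}}\label{proof3}

Put $H_\pm=\{U_3=\pm1\}$. The covariances of $m$ with $U_1,U_2,U_3$ are $1/2$, $1/2$ and $1$. For $k=1,2$, the conditional covariance of $m$ and $U_k$ is $3/2$ on $H_+$ and $-1/2$ on $H_-$. By Lemma \ref{conc} and a union bound, for large $n$ the following hold for all trees with probability at least $1-n^{-9}$.
\begin{itemize}
\item All eight values of $X$ occur, and the first split creates $H_+$ and $H_-$.
\item $\Cov_Q(U_1,U_2\mid H_\pm)<0$.
\item $\pm\Cov_Q(Y,U_k\mid H_\pm)>0$ for $k=1,2$.
\end{itemize}

Let $D_k^\pm=\langle R,\one_{H_\pm\cap\{U_k=1\}}\rangle$. We claim that three properties hold after every step.
\begin{itemize}
\item[(i)] The only leaves with $|t|\le1$ are the root, $H_+$ and $H_-$.
\item[(ii)] The residual has mean zero on $H_+$ and on $H_-$.
\item[(iii)] For each sign, $\pm D_1^\pm$ and $\pm D_2^\pm$ are nonnegative and not both zero.
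\end{itemize}
Under (ii), $D_k^\pm=\frac12Q(H_\pm)\Cov_Q(R,U_k\mid H_\pm)$. So the properties hold after the first step.

Suppose they hold at some time, and let $k\in\{1,2\}$. The proper splits of $H_\pm$ and of the root along $k$ have the respective gains
\[
(D_k^\pm)^2\sum_{u=\pm1}\frac1{Q(H_\pm\cap\{U_k=u\})}\qquad\text{and}\qquad(D_k^++D_k^-)^2\sum_{u=\pm1}\frac1{Q(U_k=u)}.
\]
By (iii), some gain of the first kind is positive. Moreover, $D_k^+D_k^-\le0$. Hence the gain of the root split is zero, or strictly smaller than the larger of the two gains of the first kind.

All other splits of the root or of $H_\pm$ have gain zero by (ii). A leaf of type $\{k,3\}$ can only be refitted, which gains just one of the two terms in the first sum. So the next step is a proper split of $H_+$ or $H_-$ along some $k\in\{1,2\}$, and $D_k^\pm\ne0$ for the half that is split.

This step preserves (i) and (ii) and leaves the other half unchanged. It sets $D_k^\pm$ to zero. For the other index $l\in\{1,2\}$, it replaces $D_l^\pm$ by
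\[
D_l^\pm-D_k^\pm\,\frac{\Cov_Q(U_1,U_2\mid H_\pm)}{\Var_Q(U_k\mid H_\pm)}.
\]
The covariance is negative, so this number is nonzero and has the required sign. Thus (iii) is preserved as well.

It follows that every tree, and hence the forest, is at all times an affine function of $(U_1,U_2)$ on each of $H_+$ and $H_-$. The function $U_1U_2+1/2$ is orthogonal in $L_2(P)$ to all such functions, and $m$ differs from it by one of them. Therefore $\|\widehat m-m\|_P^2\ge\Var_P(U_1U_2)=3/4$.\qed

\end{document}
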